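# The Square-root Price of Bandit Feedback in Set-valued Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued classifier should contain the true label at a prescribed rate $1-\alpha$ within every class, and its sets should be small. Under bandit feedback, the learner guesses one of $K$ labels per instance and hears only whether the guess was right. Existing methods control class-specific coverage in this setting, but leave open how many rounds are needed to learn nearly smallest sets and which arms should be pulled. We determine the minimax number of rounds up to logarithmic factors, jointly in the number of classes, the model complexity, the smallest class prior, the optimal average set size $L$, the level $\alpha$ and the two tolerances. For roughly balanced classes, rich models and high accuracy, bandit feedback multiplies the sample size by $\min\{K,\sqrt{KL/\alpha}\}$. Every policy that ignores the feedback pays the full factor $K$. For single-label prediction, the corresponding factor is known to be constant. The optimal policy pulls arms from the current prediction set and reserves a share of its pulls for classes whose estimates remain noisy. Its coverage is valid for every distribution and at every round.

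## 1 Introduction

When an instance cannot be classified reliably, a short list of candidates is often more useful than a single label. A physician can plan around three plausible diagnoses. Such a list must be trustworthy for rare diseases as well as common ones, and it loses its value if it grows too long. Conformal prediction (Vovk et al., 2005) supplies coverage guarantees, and the least ambiguous classifiers of Sadinle et al. (2019) minimize the expected set size subject to coverage in each class.

These methods use observed labels. Wang and Qiao (2024) studied the harder setting in which the learner can test only one label per instance. Their Bandit Class-specific Conformal Prediction (BCCP) uses importance weighting to drive each class-specific coverage gap to zero. It does not compare the set size with the best achievable size, and it leaves the design of better policies open. Wang and Qiao (2025) bound the regret of a hinge surrogate for the set size over wide neural networks, assuming bounded importance weights and multipliers. Neither work gives a lower bound.

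Two answers to the question of what bandit feedback costs are plausible. Uniform pulls reveal one label in $K$, which suggests a factor $K$. On the other hand, Erez et al. (2024) showed that the factor is only a constant for agnostic single-label classification at high accuracy, which suggests that small sets should be nearly free. We show that with class-specific coverage and bounded average set size, the factor is $\sqrt K$.

Our contributions are as follows. (1) We give a learner whose class-specific coverage always holds and whose set size competes with the best classifier in arbitrary Vapnik–Chervonenkis (VC) families, without realizability, margin or density assumptions. (2) We prove that each of the three terms in its sample complexity is necessary. (3) We also determine the sample complexities with full labels and with non-adaptive policies, which identifies the price of bandit feedback and the value of adaptivity. (4) We attain the square-root price with deterministic sets and polynomially many calls to an optimization oracle, after a burn-in polynomial in $K$. To our knowledge, these are the first matching bounds for this problem.

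Section 2 reviews related work and states the problem. Section 3 develops the method, and Section 4 establishes its optimality. Section 5 concludes, and the appendices contain the proofs.

## 2 Preliminary

### 2.1 Class-specific Coverage and Set Size

Let $(X,Y)\sim P$ on $\mathcal X\times[K]$, with $K\ge2$. Write $p_k=\mathbb P(Y=k)$ and $\eta_k(x)=\mathbb P(Y=k\mid X=x)$. A randomized set-valued classifier is a map $q:\mathcal X\to[0,1]^K$, which includes label $k$ with probability $q_k(x)$. Define
$$
\mathrm{err}_k(q_k)=\mathbb E[1-q_k(X)\mid Y=k],\qquad s(q_k)=\mathbb E\,q_k(X),\qquad \mathrm{Size}(q)=\sum_k s(q_k).
$$
We call $q$ *valid* if $\mathrm{err}_k(q_k)\le\alpha$ for all $k$. Throughout, $0<\alpha\le1/4$.

Each class has a family $\mathcal H_k$ of acceptance regions, identified with their indicators, of VC dimension at most $d\ge1$. We assume the usual measurability conditions. Thresholding a fixed score gives $d=1$, and learning the score gives larger $d$. The benchmark is
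$$
\mathrm{OPT}(a)=\sum_k\inf\{s(h):h\in\mathcal H_k,\ \mathrm{err}_k(h)\le a\}.
$$
We call $q$ *good* if it is valid and
$$
\mathrm{Size}(q)\le(1+\gamma)\,\mathrm{OPT}(\alpha-\varepsilon).
$$
Slack in both coverage and size is customary for minimum volume sets (Scott and Nowak, 2006; Gao et al., 2025). Note that $\mathrm{OPT}(\alpha-\varepsilon)\ge\sum_k(1-\alpha)p_k\ge3/4$.

### 2.2 Multi-armed Bandit and Multi-class Classification

Bandit classification goes back to Kakade et al. (2008). In the realizable case, the feedback can cost a factor of order $K$ (Daniely et al., 2015), and Hanneke et al. (2026) study this cost for individual hypothesis classes. In the agnostic case, Erez et al. (2024) need $O((\mathrm{poly}(K)+\varepsilon^{-2})\log(|\mathcal H|/\delta))$ rounds, and Erez et al. (2026) give tight rates. Erez and Koren (2025) treat lists of fixed length, with feedback on every listed label. These works optimize one average over all classes. The effect studied here arises from imposing $K$ separate constraints on sets whose length varies with $x$.

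Online conformal prediction has also been studied when the feedback depends on the reported set (Ge et al., 2024; Yang et al., 2026; Gollapudi et al., 2026). That feedback model differs from the single tested label considered here.

### 2.3 Set-valued Classification with Bandit Feedback

We use the protocol of Wang and Qiao (2024). The pairs $(X_t,Y_t)$ are i.i.d. from $P$. In round $t$ the learner sees $X_t$, pulls $A_t\sim\pi_t(\cdot\mid X_t)$ and observes $\mathbf 1\{A_t=Y_t\}$. The arm need not belong to the reported set, so exploration is decoupled from prediction in the sense of Avner et al. (2012).

Let $\mathcal P(p,L,\varepsilon)$ consist of all $P$ with $\min_kp_k\ge p$ and $\mathrm{OPT}(\alpha-\varepsilon)\le L$. Let $T_{\rm bandit}$ be the least $T$ with the following property: for all families of VC dimension at most $d$, some learner uses $T$ rounds and returns a good classifier with probability at least $0.9$ under every $P\in\mathcal P(p,L,\varepsilon)$.

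Define $T_{\rm full}$ in the same way when $Y_t$ is observed. Define $T_{\rm nonad}$ by restricting to policies that do not use past feedback. These may still depend on the contexts and the families, and the final estimator is unrestricted. The rates will be expressed through
$$
\Phi=\frac{\alpha}{p\varepsilon^2}+\frac{d}{p\varepsilon\gamma},\qquad
M=\min\Big\{K,\sqrt{\frac{L\gamma}{p\varepsilon}}\Big\},\qquad
\Psi=\frac{K\alpha}{p\varepsilon^2}+\frac{Kd}{p\varepsilon}+\frac{Md}{p\varepsilon\gamma}.
$$
The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $K,d,1/p,1/\varepsilon,1/\gamma$ and $1/\delta$, where $\delta$ is the failure probability. The letter $C$ and the symbol $\gtrsim$ refer to absolute constants.

## 3 Towards the Optimal Policy

### 3.1 Estimating $\mathbf 1\{Y_t=k\}$

We keep the estimator used in BCCP,
$$
\Delta_{t,k}=\frac{\mathbf 1\{A_t=k=Y_t\}}{\pi_t(k\mid X_t)}.
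$$
Given the past and $(X_t,Y_t)$, its mean is $\mathbf 1\{Y_t=k\}$ and its second moment is $\mathbf 1\{Y_t=k\}/\pi_t(k\mid X_t)$.

An informal calculation explains the square root. Suppose all priors are of order $p$ and the arm is drawn uniformly from a prediction set of average size $L$. The second moments of the $K$ coverage estimates then sum to at most $L$. Hence at most $m$ classes have second moment above $L/m$.

Now reserve a share $1/m$ of the pulls for each of these classes. Two valid regions for one class disagree on a mass $O(\alpha p)$ of that class, so comparing them has second moment $O(m\alpha p)$. The two bounds meet at $m=\sqrt{L/(\alpha p)}$, where both are $m$ times the full-label value $\alpha p$. The algorithm must achieve this balance without knowing the prediction set or the noisy classes in advance.

### 3.2 Learning under a Size Budget

Suppose first that each class has a finite family $\mathcal F_k$ of small regions. Algorithm 1 maintains weights on each family and tracks the accumulated noise of each class. Once that noise reaches a threshold, the class receives reserved pulls and a slightly increased inclusion probability.

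> **Algorithm 1: Weights with Reserved Pulls**
>
> **Require:** families $\mathcal F_k$, horizon $n$, rate $\beta\le1/(12K)$, threshold $D$. Let $w_{1,k}$ be uniform on $\mathcal F_k$.
>
> For $t=1,\dots,n$:
>
> 1. Set $u_{t,k}(x)=\sum_hw_{t,k}(h)h(x)$, $U_t=\sum_ku_{t,k}$ and $S_t=\{k:\sum_{r<t}\xi_{r,k}\ge D\}$.
> 2. Reading a fraction with zero denominator as $1/K$, set
> $$\pi_t(k\mid x)=\frac13\Big(\frac1K+\frac{u_{t,k}(x)}{U_t(x)}+\frac{\mathbf 1\{k\in S_t\}}{|S_t|}\Big).$$
> 3. Set $v_{t,k}=\beta u_{t,k}(1-u_{t,k})/\pi_t(k\mid\cdot)$ and $q_{t,k}=u_{t,k}+4\cdot\mathbf 1\{k\in S_t\}v_{t,k}$.
> 4. Receive $X_t$ and pull $A_t\sim\pi_t$. With $u=u_{t,k}(X_t)$, update
> $$\xi_{t,k}=\beta^2\Delta_{t,k}^2u(1-u),\qquad w_{t+1,k}(h)\propto\frac{w_{t,k}(h)}{1-\beta\Delta_{t,k}(h(X_t)-u)}.$$
>
> **Return** $\bar q=n^{-1}\sum_tq_t$.

Since $\beta/\pi_t\le1/4$, we have $q_{t,k}\in[0,1]$. The weight update is a second-order variant of EXP4 (Auer et al., 2002), in the spirit of Cesa-Bianchi et al. (2007) and Beygelzimer et al. (2011). The new ingredient is the use of $S_t$ to couple the $K$ learners.

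**Proposition 3.1.** *Suppose $s(h)\le b_k$ for all $h\in\mathcal F_k$, and let $\Lambda=\sum_kb_k$. Let $\lambda\ge1$ and $D\ge2\lambda+\max_k\log|\mathcal F_k|$. With probability at least $1-(2K+1)e^{-\lambda}$,*
$$
\mathrm{err}_k(\bar q_k)\le\min_{h\in\mathcal F_k}\mathrm{err}_k(h)+\frac{6D}{\beta np_k}\quad\text{for all }k,\tag{1}
$$
$$
\sum_k\big(s(\bar q_k)-b_k\big)_+\le12\beta\Lambda\min\Big\{K,\frac{12\beta^2\Lambda n}{D}\Big\}.\tag{2}
$$

The minimum in (2) bounds the number of classes that ever receive reserved pulls.

### 3.3 Choosing the Budgets

The right budget for each class is unknown. We search for it and certify each candidate on fresh data, as in training-conditional conformal prediction (Vovk, 2012). For a block length $n\ge3$ and a large absolute constant $C_0$, put
$$
J=\lceil\log_2K\rceil+1+\Big\lceil\log_2\frac{100}\gamma\Big\rceil,\qquad g=\frac{\gamma}{1000J},
$$
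$$
\lambda=\log\frac{10K^2J}{\delta},\qquad D=C_0\big(d\log(nK)+\lambda\big).
$$

> **Algorithm 2: Budget Search**
>
> Observe $n$ contexts, and let $\hat s(h)$ be the fraction that lie in $h$. Form $\mathcal H_k^0$ by keeping one member of $\mathcal H_k$ for each pattern on these contexts and adding $\emptyset$.
>
> Run $J$ trials. A trial with budgets $\ell_1,\dots,\ell_K$ has two steps.
>
> 1. **Learn.** Let $\mathcal F_k=\{h\in\mathcal H_k^0:\hat s(h)\le\ell_k\}$, $b_k=(1+2g)\ell_k+2g/K$ and $\Lambda=\sum_kb_k$. Obtain $\bar q$ from Algorithm 1 with
> $$\beta=\min\Big\{\frac1{12K},\ \max\Big\{\frac gK,\Big(\frac{gD}{\Lambda n}\Big)^{1/3}\Big\}\Big\}.$$
> 2. **Test.** Pull uniformly for $n$ rounds. Let $\hat e_k$ be the average of $1-\bar q_k(X_t)$ over the $N_k$ rounds with $A_t=Y_t=k$. Class $k$ *passes* if $N_k\ge1$ and $\hat e_k\le\alpha-\sqrt{2\alpha\lambda/N_k}$.
>
> Each class tries the budgets $2^i/K$, $i=0,\dots,\lceil\log_2K\rceil$, until it passes. It then makes $\lceil\log_2(100/\gamma)\rceil$ bisection steps between $0$ and that budget, moving down after a pass and up after a failure. A class that has finished uses budget $0$, and its later trials are ignored.
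>
> **Return** as $\hat q_k$ the passing candidate with the smallest budget, or $\hat q_k\equiv1$ if there is none.

The algorithm uses $T=(2J+1)n$ rounds. It does not need to know $p$, $L$ or $\varepsilon$.

**Theorem 3.2.** *Let $0<\gamma\le1$. For every $P$ and $n$, the following statements hold together with probability at least $1-\delta$.*

1. *The output $\hat q$ is valid.*
2. *For all $\varepsilon\le\alpha\gamma$, $p$ and $L$ with $P\in\mathcal P(p,L,\varepsilon)$, the output is good whenever $T$ exceeds a threshold of order $\widetilde O(\Psi)$.*

For an online procedure, run Algorithm 2 in epochs $j=2,3,\dots$, with $n=2^j$ and failure probability $\delta/j^2$. In each epoch, report the sets learned in the previous one, starting with the full label set.

**Corollary 3.3.** *With probability at least $1-\delta$, the classifier used in every round is valid. Moreover, for all $\varepsilon,p,L$ as above, it is good in every round after the first $\widetilde O(\Psi)$.*

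### 3.4 Learning with an Optimization Oracle

Algorithm 2 may enumerate $n^{O(d)}$ regions. Suppose instead that an oracle takes a budget $\ell$ and nonnegatively weighted points, and returns a region of maximum weight among those $h\in\mathcal H_k\cup\{\emptyset\}$ with $\hat s(h)\le\ell$. We can then replace the learning step as follows. The plan of first designing a low-variance policy and then maximizing an importance-weighted objective follows Dudík et al. (2011) and Erez et al. (2024).

> **Algorithm 3: Learning Step with an Oracle**
>
> 1. For $j=1,\dots,K$, set $a_k^j=1+\sum_{i<j}h_k^i$, $a^j=\sum_ka_k^j$ and
> $$\pi^j(k\mid x)=\frac12\Big(\frac1K+\frac{a_k^j(x)}{a^j(x)}\Big).$$
> Pull *uniformly* for $n_0=\lceil4K^3D\rceil$ fresh rounds. Let $h_k^j$ maximize the average of $\Delta_{t,k}h(X_t)/\pi^j(k\mid X_t)$ within budget $\ell_k$. Let $V_k^j$ be twice this maximum plus $2/K$.
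> 2. Choose $j$ minimizing $\sum_kV_k^j$, and write $V_k=V_k^j$ and $V=\sum_kV_k$. For $n$ rounds use
> $$\pi(k\mid x)=\tfrac12\pi^j(k\mid x)+\tfrac12V_k/V.$$
> 3. Return the regions $\hat h_k$ maximizing $\sum_t\Delta_{t,k}h(X_t)$ over these $n$ rounds, within budget $\ell_k$.

**Theorem 3.4.** *Let $\varepsilon=\alpha\gamma$ and $P\in\mathcal P(p,L,\varepsilon)$. With Algorithm 3 as its learning step, Algorithm 2 returns a good deterministic classifier with probability at least $1-\delta$. It uses $\widetilde O(\Psi+K^4d)$ rounds and $JK(K+1)$ oracle calls.*

## 4 The Price of Bandit Feedback

Our main theorem shows that these rates cannot be improved.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, whenever*
$$
K\ge32,\qquad L\ge2,\qquad p\le\frac cK,\qquad\gamma\le c,\qquad\frac{\gamma L}{K}\le\frac\varepsilon\alpha\le\gamma,\tag{3}
$$
*we have*
$$
T_{\rm full}=\widetilde\Theta(\Phi),\qquad T_{\rm bandit}=\widetilde\Theta(\Psi),\qquad T_{\rm nonad}=\widetilde\Theta(K\Phi).
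$$
*The lower bounds hold for arbitrary randomized outputs, even when the law of $X$ is known.*

The last condition in (3) has two parts. The relative size tolerance must be at least the relative coverage tolerance $\varepsilon/\alpha$. The size allowance $\gamma L$ must be at most $K\varepsilon/\alpha$, the cost of reporting every label with probability $\varepsilon/\alpha$.

Each term of $\Psi$ has its own source:

- **Calibration**, $K\alpha/(p\varepsilon^2)$: the learner must measure how much of each class lies outside its region.
- **Search**, $Kd/(p\varepsilon)$: it must find small pieces of a class among many possible locations.
- **Crowding**, $Md/(p\varepsilon\gamma)$: about $M$ classes may share a region of probability about $L/M$. The average set size stays small, but every one of these classes needs its own pulls there.

**Corollary 4.2.** *Under (3), with $p=c/K$ and $\gamma=\varepsilon/\alpha$,*
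$$
\frac{T_{\rm bandit}}{T_{\rm full}}=\widetilde\Theta\Big(\min\Big\{K,\sqrt{\frac{KL}{\alpha}}\Big\}+\frac Kd+\frac{K\varepsilon}{\alpha}\Big).
$$
*In particular, for fixed $\alpha$ and $L$, with $d\ge\sqrt K$ and $\varepsilon\le1/\sqrt K$, the minimax numbers of rounds are:*

| Full labels | Bandit, adaptive policy | Bandit, non-adaptive policy |
|:-:|:-:|:-:|
| $\widetilde\Theta(Kd/\varepsilon^2)$ | $\widetilde\Theta(K^{3/2}d/\varepsilon^2)$ | $\widetilde\Theta(K^2d/\varepsilon^2)$ |

This answers the policy design question in the minimax sense. When only the thresholds of a fixed score are learned ($d=1$), the uniform policy is already optimal up to logarithms. When the score is also learned, the uniform policy can be suboptimal by a factor $\sqrt K$, whatever estimator is used with it.

## 5 Conclusion

We have determined how many rounds of bandit feedback are needed to learn small prediction sets with class-specific coverage. For rich models at high accuracy and a fixed coverage level, the price is the geometric mean of the number of classes and the optimal set size. Attaining it requires a policy that responds to the feedback.

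The results are worst-case statements for i.i.d. data, and they match up to logarithms in the range (3). The constants are not optimized, and we have not tested the algorithms empirically. Removing the $K^4d$ burn-in from Theorem 3.4 and extending that theorem to all $\gamma$ remain open.

## A Concentration Lemmas

Write $\mathbb E_t$ for expectation given everything before round $t$.

**Lemma A.1.** *Let $y_t\in[-1/2,1/2]$ and $\xi_t\in[0,1]$ be adapted sequences of length $n$. Each of the following holds with probability at least $1-e^{-\lambda}$:*
$$
\sum_t\mathbb E_ty_t\le-\sum_t\log(1-y_t)+\lambda,\qquad\sum_t\xi_t\le2\sum_t\mathbb E_t\xi_t+\lambda.
$$

*Proof.* We have $(1-a)e^a\le1$ for all $a$, and $e^\xi\le1+2\xi$ on $[0,1]$. Hence $\prod_t(1-y_t)e^{\mathbb E_ty_t}$ and $\prod_te^{\xi_t-2\mathbb E_t\xi_t}$ are nonnegative supermartingales. Apply Markov's inequality. ∎

**Lemma A.2.** *Let $(X_i,\omega_i)$, $i\le N\le(nK)^4$, be i.i.d. with $0\le\omega_i\le B$, and let $P_N$ be their empirical measure. Fix $k$. With probability at least $1-e^{-\lambda}$, every function $f=\omega(h-h')(X)$ or $f=\omega|h-h'|(X)$ with $h,h'\in\mathcal H_k\cup\{\emptyset\}$ satisfies*
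$$
|P_Nf-Pf|\le\sqrt{D\,Pf^2/N}+BD/N.
$$

*Proof.* This is a standard Bernstein form of the VC inequality. Put $D'=d\log(nK)+\lambda$. By Haussler (1995), $\mathcal H_k$ has a $1/N$-cover in $L^1(P_X)$ with at most $e(d+1)(2eN)^d$ members. Add $\emptyset$ to it. Bernstein's inequality and a union bound give the claim for all pairs in the cover, with $CD'$ in place of $D$ and failure probability $e^{-\lambda}/2$.

Next apply the relative VC inequality (Boucheron et al., 2005, Theorem 5.1) to the symmetric differences $E$ of members of the family. With the same failure probability, it gives $P_N(E)\le2P(E)+CD'/N$ for all such $E$. Replacing $h,h'$ by their representatives therefore changes $P_Nf$ by at most $CBD'/N$. It changes $Pf$ by at most $2B/N$ and $Pf^2$ by at most $2B^2/N$. A large $C_0$ absorbs these terms. ∎

## B Proofs

### Proof of Proposition 3.1

Fix $k$, and let $h^*$ minimize $\mathrm{err}_k$ over $\mathcal F_k$. Put
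$$
y_t(h)=\beta\Delta_{t,k}\big(h(X_t)-u_{t,k}(X_t)\big)\in[-1/4,1/4].
$$
Under $w_{t,k}$, this quantity has mean $0$ and second moment $\xi_{t,k}$. Since $1/(1-y)\le1+y+2y^2$ on this interval, the normalizing constant of the update is at most $1+2\xi_{t,k}$. The inequality $w_{n+1,k}(h^*)\le1$ thus gives
$$
-\sum_t\log(1-y_t(h^*))\le\log|\mathcal F_k|+2\sum_t\xi_{t,k}.
$$
By Lemma A.1 and the unbiasedness of $\Delta_{t,k}$,
$$
\beta\sum_t\mathbb E_t\big[\mathbf 1\{Y_t=k\}(h^*-u_{t,k})(X_t)\big]\le D+2\sum_t\xi_{t,k}.\tag{4}
$$

The rounds with $k\notin S_t$ contribute at most $D+1\le2D$ to $\sum_t\xi_{t,k}$. Also, $\mathbb E_t\xi_{t,k}=\beta\mathbb E_t[\mathbf 1\{Y_t=k\}v_{t,k}(X_t)]$. Since $S_t$ is predictable, Lemma A.1 bounds the contribution of the other rounds by
$$
2\beta\sum_t\mathbf 1\{k\in S_t\}\,\mathbb E_t\big[\mathbf 1\{Y_t=k\}v_{t,k}(X_t)\big]+\lambda.
$$
Substituting into (4) and using the definition of $q_{t,k}$ yields
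$$
\beta\sum_t\mathbb E_t\big[\mathbf 1\{Y_t=k\}(h^*-q_{t,k})(X_t)\big]\le5D+2\lambda\le6D.
$$
Dividing by $\beta np_k$ proves (1).

For (2), at most one $\xi_{t,k}$ is nonzero in each round, so $\sum_k\xi_{t,k}\in[0,1]$. The second component of the policy ensures $u_{t,k}/\pi_t(k\mid\cdot)\le3U_t$. Because each instance has exactly one label,
$$
\mathbb E_t\sum_k\xi_{t,k}\le3\beta^2\,\mathbb E_tU_t(X_t)\le3\beta^2\Lambda.
$$
Lemma A.1 now gives $D|S_n|\le6\beta^2\Lambda n+D/2$. As $|S_n|$ is an integer, it follows that $|S_t|\le|S_n|\le12\beta^2\Lambda n/D$.

Finally, $\pi_t(k\mid x)\ge1/(3|S_t|)$ for $k\in S_t$. Therefore
$$
\sum_k(q_{t,k}-u_{t,k})\le12\beta|S_t|U_t.
$$
Integrate over $X$, average over $t$, and use $s(u_{t,k})\le b_k$ and $|S_t|\le K$. This proves (2). Lemma A.1 was applied $2K+1$ times. ∎

### Proof of Theorem 3.2 and Corollary 3.3

**The event.** In a given trial, put $e_k=\mathrm{err}_k(\bar q_k)$. Given the past and $N_k$, the contexts used to test class $k$ are i.i.d. from the law of $X$ given $Y=k$. By the Chernoff and Bernstein inequalities, each of the three bounds
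$$
N_k\ge\frac{np_k}{2K}-\lambda,\qquad
-\sqrt{\frac{2e_k\lambda}{N_k}}\le\hat e_k-e_k\le\sqrt{\frac{2e_k\lambda}{N_k}}+\frac\lambda{N_k}\tag{5}
$$
fails with probability at most $e^{-\lambda}$. The last two are read as vacuous if $N_k=0$.

We work on the event where the following hold: (5) in all trials, Lemma A.2 with $\omega\equiv1$ on the first block, and the conclusion of Proposition 3.1 in every trial that meets its hypotheses. This event has probability at least $1-\delta$ and does not depend on $\varepsilon,p,L$.

**Validity.** If class $k$ passes, then $\sqrt\alpha\ge\sqrt{2\lambda/N_k}$. The map $e\mapsto e-\sqrt{2e\lambda/N_k}$ is then strictly increasing on $[\alpha,\infty)$. Hence $e_k>\alpha$ would contradict (5). The default $\hat q_k\equiv1$ is also valid.

**Sample size.** Abbreviate $\mathrm{OPT}=\mathrm{OPT}(\alpha-\varepsilon)$, and assume
$$
n\ge C\left(\frac{KD}{g^2}+\frac{K\alpha\lambda}{p\varepsilon^2}+\frac{KD}{p\varepsilon}+\frac{D}{p\varepsilon g}\min\Big\{K,\sqrt{\frac{Lg}{p\varepsilon}}\Big\}\right).\tag{6}
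$$
We have $K/\gamma^2\le1/(p\varepsilon\gamma)$ and $M\ge1$, and $D$ is logarithmic in $n$. So (6) holds for all $n$ above a threshold $\widetilde O(\Psi)$.

By Lemma A.2 and the first term of (6), $|\hat s(h)-s(h)|\le gs(h)+g/K$ for every region $h$. Thus $\hat s(h)\le\ell_k$ implies $s(h)\le b_k$. Together with Sauer's lemma, this verifies the hypotheses of Proposition 3.1.

Choose $h_k^*\in\mathcal H_k$ with $\mathrm{err}_k(h_k^*)\le\alpha-\varepsilon$ and $\sum_ks(h_k^*)\le\mathrm{OPT}+g$. Put $\ell_k^*=\hat s(h_k^*)$. Since $\mathrm{OPT}\ge3/4$,
$$
\sum_k\ell_k^*\le(1+5g)\,\mathrm{OPT}.
$$
By Lemma A.2, two regions that agree on the first block differ on a set of probability at most $3D/n$. The representative of $h_k^*$ in $\mathcal H_k^0$ therefore has error at most $\alpha-3\varepsilon/4$.

**Sufficient budgets pass.** We show by induction over trials that class $k$ passes whenever $\ell_k\ge\ell_k^*$. If this held in all earlier trials, each current budget is at most $\bar\ell_k=2\ell_k^*+1/K$. Both $\sum_k\bar\ell_k$ and $\Lambda$ are then at most $4\,\mathrm{OPT}\le4L$.

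The third term of (6) gives $1/(12K)\ge24D/(np\varepsilon)$. The fourth gives
$$
\max\Big\{\frac gK,\Big(\frac{gD}{4Ln}\Big)^{1/3}\Big\}\ge\frac{24D}{np\varepsilon}.
$$
Hence $\beta\ge24D/(np\varepsilon)$. If $\ell_k\ge\ell_k^*$, then (1) gives $e_k\le\alpha-\varepsilon/2$. By (5) and the second term of (6), $N_k$ is a large multiple of $\alpha\lambda/\varepsilon^2$. Thus $2\sqrt{2\alpha\lambda/N_k}+\lambda/N_k\le\varepsilon/2$, and class $k$ passes.

**Size.** Every class passes during its doubling stage, since $\ell_k^*\le1$. During bisection, the lower endpoint never exceeds $\ell_k^*$. The final budget is therefore at most $\ell_k^*+\gamma\bar\ell_k/100$.

The choice of $\beta$ makes the right side of (2) at most $144g\Lambda\le576g\,\mathrm{OPT}$ in each trial. Summing this excess over the $J$ trials,
$$
\mathrm{Size}(\hat q)\le(1+2g)\Big(1+5g+\frac{4\gamma}{100}\Big)\mathrm{OPT}+2g+576Jg\,\mathrm{OPT}\le(1+\gamma)\,\mathrm{OPT}.
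$$

For Corollary 3.3, take a union bound over the epochs. After the first epoch, the classifier used in round $t$ was trained on at least $t/4$ rounds. ∎

### Proof of Theorem 3.4

Take $n$ satisfying (6) with an additional factor $1+\log K$, so that $n_0\le(nK)^4$. Apply Lemma A.2 to each class on each block. Together with (5), these events fail with total probability at most $\delta$. The candidates satisfy $s(\hat h_k)\le b_k$. By the preceding proof, it suffices to show that $\Lambda\le4L$ and $\ell_k\ge\ell_k^*$ imply $\mathrm{err}_k(\hat h_k)\le\alpha-\varepsilon/2$.

Let $\nu_k^j(h)=\mathbb E[\mathbf 1\{Y=k\}h(X)/\pi^j(k\mid X)]$. In step 1 the weights are at most $2K^2$, so Lemma A.2 bounds the error in estimating $\nu_k^j(h)$ by $\nu_k^j(h)/2+1/K$. Hence every $h$ within budget satisfies
$$
\nu_k^j(h)\le V_k^j\le3\nu_k^j(h_k^j)+4/K.
$$
For each $x$ and $k$, the nonzero terms of $\sum_jh_k^j(x)/a_k^j(x)$ are $1,1/2,1/3,\dots$ in order. Since $a^j\le a^K$,
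$$
\sum_{j,k}\nu_k^j(h_k^j)\le2\,\mathbb E\Big[a^K(X)\sum_j\frac{h_Y^j(X)}{a_Y^j(X)}\Big]\le2K(1+\Lambda)(1+\log K).
$$
The minimizing index $j$ thus has $V\le CL\log K$.

Put $z=\mathbb E[\mathbf 1\{Y=k\}(h_k^*-\hat h_k)(X)]$, and suppose for a contradiction that $z>\varepsilon p_k/2$. Then
$$
Q:=\mathbb E\big[\mathbf 1\{Y=k\}|h_k^*-\hat h_k|(X)\big]\le2\alpha p_k+z\le5\alpha z/\varepsilon.
$$
The policy in step 2 is at least each of $\pi^j/2$, $V_k/(2V)$ and $1/(4K)$. So $f=\Delta_k(h_k^*-\hat h_k)(X)$ satisfies
$$
Pf^2\le\min\{4V_k,\ 2QV/V_k,\ 4KQ\}\le\min\{\sqrt{8QV},\ 4KQ\}.
$$
Its mean is $z$, while its empirical mean is nonpositive. Lemma A.2 gives $z\le\sqrt{D\,Pf^2/n}+4KD/n$, and the last term is at most $z/2$ by (6). Therefore
$$
n\le\frac{4D\,Pf^2}{z^2}\le C\,\frac{\alpha D}{p\varepsilon^2}\min\Big\{K,\sqrt{\frac{L\log K}{\alpha p}}\Big\}.
$$
Since $\gamma=\varepsilon/\alpha$, this contradicts the choice of $n$ when the constant in (6) is large enough. The design blocks add $JKn_0=\widetilde O(K^4d)$ rounds. ∎

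### Proof of Theorem 4.1: Upper Bounds

Theorem 3.2 gives the bound on $T_{\rm bandit}$.

For $T_{\rm nonad}$, run Algorithm 1 with $\pi_t\equiv1/K$, $S_t=[K]$ and $\beta=g/K$. For $T_{\rm full}$, use $\Delta_{t,k}=\mathbf 1\{Y_t=k\}$, replace $\pi_t$ by $1$, take $S_t=[K]$ and $\beta=g$, and test on all class-$k$ observations.

In both cases the proof of (1) is unchanged. Also $4v_{t,k}\le4gu_{t,k}$, so the left side of (2) is at most $4g\Lambda$. The proof of Theorem 3.2 then applies once
$$
n\ge C\Big(\frac{KD}{g^2}+\frac{\rho\alpha\lambda}{p\varepsilon^2}+\frac{\rho D}{p\varepsilon g}\Big),
$$
where $\rho=K$ for uniform pulls and $\rho=1$ for full labels. This is $\widetilde O(\rho\Phi)$.

### Proof of Theorem 4.1: Lower Bounds

We use two classical tools and three constructions. The first tool is the Neyman–Pearson argument with its remainder retained.

**Lemma B.1.** *Suppose $\mathrm{err}_k(h)=\alpha-\varepsilon$, and for some $\theta>0$ we have $\eta_k\ge\theta$ on $h$ and $\eta_k\le\theta$ off $h$. If $\mathrm{err}_k(q_k)\le\alpha$, then*
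$$
s(q_k)-s(h)\ge\mathbb E\big[|\eta_k/\theta-1|\,|q_k-h|\big]-\varepsilon p_k/\theta.
$$

*Proof.* Pointwise, $(1-\eta_k/\theta)(q_k-h)=|\eta_k/\theta-1|\,|q_k-h|$. Moreover $\mathbb E[\eta_k(q_k-h)]\ge-\varepsilon p_k$. ∎

The second tool is Assouad's method (see Tsybakov, 2009). Consider distributions indexed by a uniformly random sign vector $\sigma$, all with the same law of $X$. Each coordinate $b$ has a region $G_b$ and a pair of labels. On $G_b$ these labels have conditional probabilities $\theta(1+\kappa)$ and $\theta(1-\kappa)$ in some order, where $\theta\le1/4$ and $\kappa\le1/2$. Flipping $\sigma_b$ swaps the two probabilities on $G_b$ and changes nothing else.

Let $N_b$ count the rounds with $X_t\in G_b$ and $A_t$ in the pair. With full labels, it counts all rounds with $X_t\in G_b$. Let $\bar N$ be the average of $\mathbb E_\sigma N_b$ over $b$ and $\sigma$.

**Lemma B.2.** *If an estimator recovers at least three quarters of the signs with probability at least $0.9$, then $\theta\kappa^2\bar N\ge1/100$.*

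*Proof.* Under either type of feedback, the $\chi^2$ bound shows that a counted round contributes at most $16\theta\kappa^2$ to the Kullback–Leibler divergence caused by flipping $\sigma_b$. Other rounds contribute nothing. By the chain rule, the divergence between the two transcript laws is at most $16\theta\kappa^2\mathbb E_\sigma N_b$.

By the Pinsker and Jensen inequalities, the expected fraction of wrong signs is at least $\frac12\big(1-\sqrt{8\theta\kappa^2\bar N}\big)$. By hypothesis it is at most $0.35$, and the claim follows. ∎

**Common setup.** Fix a successful learner that uses $T$ rounds, and take $c$ sufficiently small. Let $X$ be uniform on $[0,1]$. Let $K'\in\{K-2,K-1\}$ be even, and split $[K']$ into fixed pairs.

Each label $k<K$ has a private interval $O_k$ of length $p$ on which $\eta_k=1$. There are two further intervals, disjoint from these and from each other: $Z$ of length $1/4$, and $G$ of length at most $1/4$. Labels in an *active* set $R\subseteq[K']$ also occur on $Z$ and $G$. All remaining probability goes to label $K$. In particular, all priors are at least $p$.

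In each construction, $\eta_K$ does not depend on the hidden variables, and it is at least $1/2$ wherever it is positive. For each inactive label, including $K$, we put in $\mathcal H_k$ a fixed upper level set $h_k$ of $\eta_k$, splitting ties so that its error is exactly $\alpha-\varepsilon$. Lemma B.1 applies to these sets with $\theta\ge1/2$. A valid classifier therefore saves at most $2\varepsilon$ in total size on the inactive labels.

Each active label will have a reference region $h_k\in\mathcal H_k$ with error at most $\alpha-\varepsilon$. The total size of these regions outside the private intervals will be at most $L/2$. The full reference classifier then has size at most $1+L/2\le L$, so $P\in\mathcal P(p,L,\varepsilon)$. Every good $q$ satisfies
$$
\sum_{k\in R}\big(s(q_k)-s(h_k)\big)\le\gamma L+2\varepsilon\le2\gamma L.\tag{7}
$$

**Construction 1: crowding.** Put $\mu=\varepsilon/\gamma\le\alpha$ and $\kappa=2100\gamma$. By (3), $K\ge\alpha L/\mu$, and hence also $\sqrt{L/(\mu p)}\ge\sqrt{LK/\mu}\ge\alpha L/\mu$. Thus $M\ge\alpha L/\mu$. For small $c$ we also have $M\ge32$.

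Choose an even $m\in[M/32,M/16]$, and let $R$ consist of $m/2$ label pairs. Give $G$ the length
$$
W=\frac L{4M}\le\frac{\mu}{4\alpha}\le\frac14,\qquad\text{so that}\qquad\frac L{128}\le mW\le\frac L{64}.
$$
Define $\bar p\in[p,2p]$ by $p=\bar p\,\big(1-\alpha+\varepsilon-\mu(1+\kappa)/2\big)$, and put $\theta=\mu\bar p/W$.

Split $G$ into $d$ pairs of equal intervals. There is one sign for each combination of an active label pair and an interval pair. The sign selects which label has conditional probability $\theta(1+\kappa)$ on the first interval and $\theta(1-\kappa)$ on the second. The other label has the reverse. Each active label also has mass $\big(\alpha-\varepsilon-\mu(1-\kappa)/2\big)\bar p\ge0$, spread evenly on $Z$. Its prior is then $\bar p$.

The total conditional probability of the active labels is $m\theta\le8mM\mu p/L\le1/2$ on $G$, and at most $8K\alpha p\le1/2$ on $Z$. In particular $\theta\le1/4$.

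For every $k\le K'$, let $\mathcal H_k$ contain its inactive region and the $2^d$ unions of $O_k$ with one interval from each pair. This family has $2^d+1$ members, so its VC dimension is at most $d$. None of the families depends on $R$ or $\sigma$.

The reference region of an active label is $O_k$ together with its $d$ heavier intervals. Its error is exactly $\alpha-\varepsilon$. On $Z$ we have $\eta_k\le4\alpha\bar p\le\theta$, so Lemma B.1 applies with threshold $\theta$. Since $\varepsilon\bar p/\theta=\gamma W$, inequality (7) gives
$$
\kappa\sum_{k\in R}\mathbb E\big[\mathbf 1_G|q_k-h_k|\big]\le2\gamma L+\gamma mW\le257\gamma mW.
$$
Estimate each sign by the reference pattern nearer to $q$ in $L^1$ on its two labels and two intervals. The two patterns are $2W/d$ apart, so a wrong sign contributes at least $W/d$ to the sum. There are $md/2$ signs. For a good $q$, the fraction of wrong signs is therefore at most $514\gamma/\kappa<1/4$.

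It remains to bound $\bar N$.

- With full labels, $\bar N=TW/d$.
- With bandit feedback, each round in $G$ counts for at most one sign, so $\bar N\le2TW/(md)$.
- For a non-adaptive policy, the law of the contexts and arms does not depend on $R$ or $\sigma$. Choose as $R$ the $m/2$ pairs with the fewest expected pulls on $G$. Then $\bar N\le2TW/(K'd)$.

Since $\theta\kappa^2W\le Cp\varepsilon\gamma$, Lemma B.2 gives
$$
T_{\rm full}\gtrsim\frac d{p\varepsilon\gamma},\qquad T_{\rm bandit}\gtrsim\frac{Md}{p\varepsilon\gamma},\qquad T_{\rm nonad}\gtrsim\frac{Kd}{p\varepsilon\gamma}.\tag{8}
$$

**Construction 2: calibration.** Let $R=[K']$ and $\alpha'=\alpha-\varepsilon$, and put
$$
\kappa=\frac{2100\varepsilon}{\alpha}\le\frac18,\qquad W=\frac{\alpha\gamma L}{20K\varepsilon}\le\frac1{20},\qquad\vartheta=\frac{\alpha p}{2W}=\frac{10K\varepsilon p}{\gamma L}.
$$
View $G$ as a circle of length $1/4$, and lay consecutive arcs $E_1,\dots,E_{K'}$ of length $W$ around it. Set $\eta_k=\vartheta$ on $E_k$. Each point lies in at most $4KW+1$ arcs, so the total active probability there is at most $2K\alpha p+\vartheta\le1/2$.

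Define $\tau$ by
$$
\frac{\alpha p}2+\tau(1-\kappa)=\frac{p\alpha'}{1-\alpha'},
$$
so that $\tau\in[\alpha p/4,\alpha p]$. In each label pair, a sign chooses a *heavy* label with mass $\tau(1+\kappa)$ and a *light* label with mass $\tau(1-\kappa)$, both spread evenly on $Z$. On $Z$, each active label has $\eta_k\le5\alpha p\le\vartheta$, and their total is at most $1/2$. All active priors are at most $2p$.

For a light label, $O_k$ has error exactly $\alpha'$. For a heavy label, the same error is attained by adding to $O_k$ a fixed subarc of $E_k$ with class mass $y=2\kappa\tau(1-\alpha')\le\alpha p/2$. Let $\mathcal H_k$ consist of these two regions. Their sizes differ by
$$
y/\vartheta\in[78,420]\cdot\gamma L/K.
$$
The reference size outside the private intervals is thus at most $420\gamma L\le L/2$.

Lemma B.1 with threshold $\vartheta$ gives $s(q_k)-s(h_k)\ge-\gamma L/(5K)$ for every valid $q$. Together with (7), a good $q$ has
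$$
\sum_{k\in R}|s(q_k)-s(h_k)|\le3\gamma L.
$$
In each pair, declare the label with the larger $s(q_k)$ to be heavy. A wrong decision contributes at least $78\gamma L/K$ to this sum. There are at least $K/4$ pairs, so fewer than a quarter of the decisions are wrong.

Apply Lemma B.2 with $\theta=4\tau$ and $G_b=Z$. Here $\bar N=T/4$ with full labels, and $\bar N\le T/(2K')$ with bandit feedback. Hence
$$
T_{\rm full}\gtrsim\frac\alpha{p\varepsilon^2},\qquad T_{\rm nonad}\ge T_{\rm bandit}\gtrsim\frac{K\alpha}{p\varepsilon^2}.\tag{9}
$$

**Construction 3: search.** It remains to obtain the term $Kd/(p\varepsilon)$. If $K^2p\varepsilon<\gamma L$, then $M=K$ and (8) already gives it. If $d<\log_2(100K)$, then (9) gives it up to a logarithm. Assume that neither holds. We adapt the label-guessing argument familiar from realizable bandit classification (Daniely et al., 2015).

Let $R=[K']$. Give $G$ length $W=200\varepsilon Kp\le1/4$, and split it into $I=\lfloor K'd/6\rfloor$ equal intervals. Every point of interval $i$ has label $\sigma_i$, where the $\sigma_i$ are independent and uniform on $[K']$. Each active label also has mass $\tau=p\alpha'/(1-\alpha')\le2\alpha p$, spread evenly on $Z$.

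Let $\mathcal H_k$ consist of the unions of $O_k$ with at most $d$ of the intervals. Its VC dimension is at most $d$. By Chernoff's bound, no label receives more than $d$ intervals with probability at least $1-K2^{-d}\ge0.99$. On that event, take as $h_k$ the union of $O_k$ and the intervals labeled $k$. Its error is at most $\alpha'$.

Consider a good $q$ on this event. Validity and the identity $(1-\alpha')(p+\tau)=p$ give
$$
\sum_{k\in R}\mathbb E[\eta_kq_k]\ge(1-\alpha)\big(K'(p+\tau)+W\big)\ge K'p-2\varepsilon Kp+(1-\alpha)W.\tag{10}
$$
By (7), $\sum_{k\in R}s(q_k)\le K'p+W+2\gamma L$. Subtracting (10), we obtain for small $c$
$$
\sum_{k\in R}\mathbb E[(1-\eta_k)q_k]\le2\gamma L+2\varepsilon Kp+\alpha W\le3\gamma L.\tag{11}
$$
On $Z$ we have $\eta_k\le8\alpha p\le1/2$. By (11) and (3), the active mass covered on $Z$ is therefore at most $48\alpha p\gamma L\le48\varepsilon Kp$. By (10), the mass covered on $G$ is at least $3W/4-50\varepsilon Kp=W/2$. Also, since $K'W\ge100\gamma L$ and $K'\ge30$, (11) gives
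$$
\sum_{k\in R}\mathbb E[\mathbf 1_Gq_k]\le W+3\gamma L\le K'W/10.\tag{12}
$$

For an arbitrary output, let $\tilde q_k(i)$ be the average of $q_k$ over interval $i$ if $\sum_{k\in R}\mathbb E[\mathbf 1_Gq_k]\le K'W/10$, and let it be $0$ otherwise. Put $\tilde a(i)=\frac1{K'}\sum_{k\in R}\tilde q_k(i)$. The event above occurs together with a good output with probability at least $0.89$. By (12), such outputs are not set to zero. Hence
$$
\frac1I\sum_i\mathbb E\,\tilde a(i)\le0.1,\qquad\frac1I\sum_i\mathbb E\,\tilde q_{\sigma_i}(i)\ge0.44.\tag{13}
$$

Fix $i$, and condition on the contexts, the learner's randomness and all labels outside interval $i$. The label $\sigma_i$ is still uniform. Run the learner with every answer in interval $i$ replaced by $0$. Let $r$ be the fraction of active arms that it pulls there, and let $a\in[0,1]$ be the resulting value of $\tilde a(i)$.

The real run coincides with this one unless $\sigma_i$ is among those arms. Conditionally, therefore,
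$$
\mathbb E\,\tilde q_{\sigma_i}(i)\le r+a\le2r+(1-r)a\le2r+\mathbb E\,\tilde a(i).
$$
Interval $i$ is visited $TW/I$ times in expectation, so $\mathbb Er\le TW/(IK')$. With (13), this gives
$$
T\ge0.17\,\frac{IK'}W\gtrsim\frac{Kd}{p\varepsilon}.\tag{14}
$$

Combining (8), (9) and (14) proves Theorem 4.1. Corollary 4.2 follows by substituting $p=c/K$ and $\gamma=\varepsilon/\alpha$. ∎
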